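\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Eigenvalues of stochastic Hamiltonian systems with Markov chain: a proof without blow-up times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We give short, self-contained proofs of the eigenvalue theorems of Chen, Hu and Wu for linear stochastic Hamiltonian systems driven by a Brownian motion and a Markov chain. As in their work, the coefficients are deterministic, continuously differentiable and satisfy the monotonicity condition, and two particular perturbations are considered. In any dimension, the smallest positive eigenvalue is obtained from the intermediate value theorem. In dimension one, under their structural condition, a single Pr\"ufer angle gives an unbounded sequence of simple eigenvalues and sharpens the bound $O(m^2)$ to an asymptotic formula. No dual system, comparison theorem or analysis of blow-up times is needed. We also show that, in dimension one, eigenvalues of infinite multiplicity can occur, but only below a finite threshold.

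\vspace{2mm}\noindent\textbf{Keywords.}\ Stochastic Hamiltonian system, Markov chain, eigenvalue problem, Wronskian, Pr\"ufer angle.

\vspace{2mm}\noindent\textbf{MSC2020.}\ 60H10, 34B24, 34L15

\section{Introduction}

Stochastic Hamiltonian systems are the forward-backward stochastic differential equations (FBSDEs) that express optimality in stochastic control, see Bismut \cite{B1973}. Hu and Peng \cite{HP1995} and Peng and Wu \cite{PW1999} proved that they are uniquely solvable under a monotonicity condition. The eigenvalue problem asks for which values of a parameter a perturbed system loses this uniqueness.

Peng \cite{P2000} posed this problem and treated constant coefficients. His method follows a Riccati equation until it blows up, passes to a dual system by a Legendre transformation, and glues the resulting solutions together. Wang and Wu \cite{WW2017} added Poisson jumps. In dimension one, Jing and Wang proved that the $m$-th eigenvalue has order $m^2$ \cite{JW2021} and studied time-dependent coefficients \cite{JW}. Chen, Hu and Wu \cite{CHW} carried the method over to time-dependent systems with a Markov chain. Their two main theorems give a first eigenvalue in dimension $n$ and a sequence of simple eigenvalues in dimension one. The proofs of such results that we know all rest on the continuity and strict monotonicity of blow-up times.

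In this paper we prove both theorems, under the assumptions of \cite{CHW}, from one Wronskian identity. The usual decoupling $y=Kx$ is replaced by $(x,y)=(Xp,Yp)$, where the deterministic matrices $X$ and $Y$ stay bounded on all of $[0,T]$. In dimension $n$ we normalize $X+Y=I$ and increase the parameter until $X$ first becomes singular. In dimension one, $(X,Y)$ solves a linear ordinary differential equation (ODE), and the eigenvalues are read off from its angle. Theorems \ref{thm:multi}, \ref{thm:one}, \ref{thm:low} and \ref{thm:growth} below give Theorems 4.4, 5.8, 5.10 and 5.11 of \cite{CHW}, the last with the exact constant. We use only It\^o's formula, Gronwall's inequality, the solvability of linear SDEs and the dependence of ODEs on parameters.

Two points of \cite{CHW} need care. In their Theorem 4.4, ``smallest'' must be read as smallest positive, and ``less than $n$'' as at most $n$ (Remark \ref{rem:multi}). Also, the proof of their Theorem 5.8 asserts more than its statement, namely that \emph{every} eigenvalue above a constant $\rho_b$ is simple. We prove this for all sufficiently large eigenvalues and show that it is false in general (Remark \ref{rem:one}).

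The deterministic ideas are classical. Writing a Riccati solution as $YX^{-1}$ is standard \cite{R1972}, and so is changing coordinates to avoid its singularities \cite{LMT2010,SU2020}. The angle is due to Pr\"ufer \cite{Pr1926}, and its scaled form is found in \cite[Chapter 10]{BR}. Linear changes of $(x,y)$ in scalar FBSDEs were used by Liu, Wu and Zhang \cite{LWZ}. Our Lemma \ref{lem:frame} extends Peng's decoupling lemma \cite[Lemma 4.2]{P2000} and keeps his idea that the error in the decoupling solves a backward equation with zero data.

The paper is arranged as follows. Section 2 fixes the setting, and Section 3 proves the decoupling lemma. Section 4 treats arbitrary dimension. Section 5 treats dimension one, including the growth of the eigenvalues.

\section{Preliminary and Problem Formulation}

Fix $T>0$. Let $B$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent finite-state Markov chain with a given initial state and transition rates $q_{kl}>0$ for $k\ne l$. We use their augmented natural filtration, so $\mathcal F_0$ is trivial. If $V_t$ is the number of jumps of $\alpha$ up to time $t$, then $\tilde V_t=V_t-\int_0^tr_s\,\dd s$ is a martingale, where $r_s=\sum_{l\neq\alpha_s}q_{\alpha_sl}$ lies between two positive constants.

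We write $M^3=B$ and $M^4=\tilde V$. The indices $i,j$ always range over $\{3,4\}$. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, and matrix inequalities refer to quadratic forms. ``Square-integrable'' refers to $\dd t\times\dd\mathbb P$. The time variable is often omitted, and $w_-$ denotes the left limit of $w$.

\subsection{Preliminary}

We need only the following standard uniqueness property of backward equations.

\begin{lemma}\label{lem:zero}
Let $e$ be an adapted process with $\dd e=f\,\dd t+\sum_j\eta_j\,\dd M^j$ and $e_T=0$, where $f,\eta_3,\eta_4$ are square-integrable and $\eta_3,\eta_4$ are predictable. If $|f|\le C(|e|+|\eta_3|+|\eta_4|)$ for a constant $C$, then $e=\eta_3=\eta_4=0$.
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
\mathbb E|e_t|^2+\mathbb E\int_t^T\big(|\eta_3|^2+r|\eta_4|^2\big)\dd s=-2\,\mathbb E\int_t^T\langle e,f\rangle\,\dd s .
\]
Since $2|\langle e,f\rangle|\le C'|e|^2+\frac12(|\eta_3|^2+r|\eta_4|^2)$ for a constant $C'$, the claim follows from Gronwall's inequality.
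\end{proof}

\subsection{Problem Formulation}

As in \cite[Section 2]{CHW}, let $H,\bar H:[0,T]\to\mathbb S^{4n}$ be continuously differentiable, with $n\times n$ blocks $H_{kl},\bar H_{kl}$ and $H_{34}=\bar H_{34}=0$. Both perturbations considered below have $\bar H_{33}=\bar H_{44}=0$. With $H^\rho=H-\rho\bar H$, the Hamiltonian system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x&=[H^\rho_{21}x+H^\rho_{22}y+H^\rho_{23}z+H^\rho_{24}\theta]\dd t+[H^\rho_{31}x+H^\rho_{32}y+H_{33}z]\dd B\\
&\qquad+[H^\rho_{41}x_-+H^\rho_{42}y_-+H_{44}\theta]\dd\tilde V,\\
\dd y&=-[H^\rho_{11}x+H^\rho_{12}y+H^\rho_{13}z+H^\rho_{14}\theta]\dd t+z\,\dd B+\theta\,\dd\tilde V,\\
x_0&=0,\qquad y_T=0 .
\end{aligned}\right.
\end{equation}
Solutions are square-integrable, with $x,y$ adapted and c\`adl\`ag and $z,\theta$ predictable.

\begin{definition}
Let $\mathcal E_\rho$ be the space of solutions of \eqref{sys}. We call $\rho\in\R$ an \emph{eigenvalue} if $\mathcal E_\rho\ne\{0\}$. Its \emph{multiplicity} is $\dim\mathcal E_\rho$, and it is \emph{simple} if this dimension is $1$.
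\end{definition}

The monotonicity condition requires that, for some $\beta>0$ and all $t\in[0,T]$,
\begin{equation}\label{mono}
\begin{pmatrix}
-H_{11}&-H_{12}&-H_{13}&-H_{14}\\
H_{21}&H_{22}&H_{23}&H_{24}\\
H_{31}&H_{32}&H_{33}&0\\
H_{41}&H_{42}&0&H_{44}
\end{pmatrix}\le-\beta I .
\end{equation}
Put $D_j=-H_{jj}$. Testing \eqref{mono} on vectors with one nonzero block, and then on the vectors $(0,v,D_3^{-1}H_{32}v,D_4^{-1}H_{42}v)$, gives
\begin{equation}\label{signs}
H_{11}\ge\beta I,\quad H_{22}\le-\beta I,\quad D_j\ge\beta I,\quad H_{22}+\sum_jH_{2j}D_j^{-1}H_{j2}\le-\beta I .
\end{equation}

Finally, set $\zeta_3=z$, $\zeta_4=\theta$ and
\[
w=\binom xy,\quad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad
A=\begin{pmatrix}H^\rho_{11}&H^\rho_{12}\\H^\rho_{21}&H^\rho_{22}\end{pmatrix},\quad
C_j=\begin{pmatrix}H^\rho_{j1}&H^\rho_{j2}\end{pmatrix}.
\]
The two differential equations in \eqref{sys} then read
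\begin{equation}\label{compact}
\dd w=J\Big(Aw+\sum_jC_j^\top\zeta_j\Big)\dd t+\sum_j\binom{C_jw_-+H_{jj}\zeta_j}{\zeta_j}\dd M^j .
\end{equation}

\section{Decoupling of Hamiltonian System}

In this section $\rho\in\R$ is fixed.

\begin{definition}
Let $\Phi=\binom XY:[0,T]\to\R^{2n\times n}$ be a $C^1$ function of rank $n$ at every time, with $\Phi^\top J\Phi=X^\top Y-Y^\top X=0$ and $Y_T=0$. Put $N_j=X-H_{jj}Y$. We call $\Phi$ a \emph{frame} if there are continuous $n\times n$ matrix functions $S_0,S_3,S_4$ such that
\begin{equation}\label{frame}
N_jS_j=C_j\Phi,\qquad \dot\Phi+\Phi S_0=J\Big(A\Phi+\sum_jC_j^\top YS_j\Big).
\end{equation}
The frame is \emph{regular} if $N_3$ and $N_4$ are invertible for almost every $t$.
\end{definition}

If $\Phi$ has rank $n$ and $\Phi^\top J\Phi=0$, then counting dimensions gives
\begin{equation}\label{ker}
\ker(\Phi^\top J)=\operatorname{ran}\Phi .
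\end{equation}

\begin{lemma}\label{lem:frame}
Let $\Phi$ be a regular frame. The solutions of \eqref{compact} with $y_T=0$ are exactly
\begin{equation}\label{sol}
w=\Phi p,\quad \zeta_j=YS_jp_-,\qquad\text{where}\quad \dd p=S_0p\,\dd t+\sum_jS_jp_-\,\dd M^j,\quad p_0\in\R^n .
\end{equation}
In particular, $\dim\mathcal E_\rho=\dim\ker X_0$.
\end{lemma}

\begin{proof}
By the product rule and \eqref{frame}, the processes \eqref{sol} solve \eqref{compact}, and $y_T=Y_Tp_T=0$.

Conversely, take a solution with $y_T=0$ and consider the Wronskian $e=\Phi^\top Jw=X^\top y-Y^\top x$. Then $e_T=0$, and the coefficient of $\dd M^j$ in $\dd e$ is
\[
\eta_j=N_j^\top\zeta_j-Y^\top C_jw_- .
\]
The drift of $e$ is $\dot\Phi^\top Jw-\Phi^\top Aw-\sum_j(C_j\Phi)^\top\zeta_j$. By \eqref{frame} we have $(C_j\Phi)^\top=S_j^\top N_j^\top$ and $\dot\Phi^\top J=-S_0^\top\Phi^\top J+\Phi^\top A+\sum_jS_j^\top Y^\top C_j$. Hence
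\[
\dd e=-\Big(S_0^\top e+\sum_jS_j^\top\eta_j\Big)\dd t+\sum_j\eta_j\,\dd M^j,
\]
and Lemma \ref{lem:zero} gives $e=\eta_j=0$.

By \eqref{ker}, $w=\Phi p$ with $p=(\Phi^\top\Phi)^{-1}\Phi^\top w$. Since $Y^\top N_j$ is symmetric, $\eta_j=0$ says that
\[
N_j^\top\zeta_j=Y^\top N_jS_jp_-=N_j^\top YS_jp_- .
\]
Regularity gives $\zeta_j=YS_jp_-$. Now \eqref{compact} and \eqref{frame} yield $\Phi\,\dd p=\Phi(S_0p\,\dd t+\sum_jS_jp_-\dd M^j)$, which is the equation for $p$. Finally, distinct $p_0$ give distinct solutions, and $x_0=X_0p_0$.
\end{proof}

\section{Multi-dimensional Case}

In this section $n$ is arbitrary and
\[
\bar H=\begin{pmatrix}
0&0&H_{13}&H_{14}\\
0&H_{22}&H_{23}&H_{24}\\
H_{31}&H_{32}&0&0\\
H_{41}&H_{42}&0&0
\end{pmatrix}.
\]
With $\varrho=1-\rho$ we have $A=\left(\begin{smallmatrix}H_{11}&H_{12}\\H_{21}&\varrho H_{22}\end{smallmatrix}\right)$ and $C_j=\varrho\,(H_{j1}\ \ H_{j2})$. Assumptions are labelled as in \cite{CHW}.

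\medskip\noindent\textbf{Assumption (H3)} $H$ satisfies \eqref{mono}.\medskip

We look for a frame with $X+Y=I$ and with $Y$ in the compact set $\mathcal K=\{Y\in\mathbb S^n:0\le Y\le I\}$. For $Y\in\mathcal K$ and $X=I-Y$ we have $XY=YX\ge0$. So $N_j=X+D_jY$ satisfies
\[
0\le N_j^\top Y=XY+YD_jY\le XD_j^{-1}X+2XY+YD_jY=N_j^\top D_j^{-1}N_j .
\]
The right side is positive definite, because $Xv=Yv=0$ forces $v=0$. Hence $N_j$ is invertible. The matrix $G_j=YN_j^{-1}$ satisfies $N_j^\top G_jN_j=N_j^\top Y$, so it is symmetric and $0\le G_j\le D_j^{-1}$.

Let $R=A+\sum_jC_j^\top G_jC_j$, with $n\times n$ blocks $R_{kl}$. In particular $R_{22}=\varrho H_{22}+\varrho^2\sum_jH_{2j}G_jH_{j2}$. For $Y\in\mathcal K$, \eqref{signs} gives
\begin{equation}\label{R}
R\ge A,\qquad R_{11}>0,\qquad R_{22}\le0\ \text{ if }0\le\rho\le1,\qquad R_{22}>0\ \text{ if }\rho>1 .
\end{equation}
Consider the following ODE in $\mathbb S^n$:
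\begin{equation}\label{ode}
-\dot Y=\Phi^\top R\,\Phi,\qquad Y_T=0,\qquad\text{where }\Phi=\binom{I-Y}{Y}.
\end{equation}
Its right side is defined, symmetric and smooth in $(Y,\rho)$ for $Y$ in a neighbourhood of $\mathcal K$ that does not depend on $(t,\rho)$. We multiply it by a smooth function of $Y$ that equals $1$ on $\mathcal K$ and has compact support in this neighbourhood. The solution $Y_t(\rho)$ then exists on $[0,T]$ for every $\rho$ and is continuous in $(t,\rho)$.

\begin{lemma}\label{lem:reg}
Under Assumption (H3), if $Y_t\in\mathcal K$ for all $t\in[0,T]$, then $\Phi$ is a regular frame.
\end{lemma}

\begin{proof}
Clearly $\Phi$ has rank $n$ and $\Phi^\top J\Phi=0$. With $S_j=N_j^{-1}C_j\Phi$, condition \eqref{frame} reduces to $JR\Phi-\dot\Phi=\Phi S_0$. A continuous $S_0$ with this property exists by \eqref{ker}, because $\Phi^\top J(JR\Phi-\dot\Phi)=-\Phi^\top R\Phi-\dot Y=0$.
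\end{proof}

\begin{lemma}\label{lem:ode}
Let Assumption (H3) hold, let $s\in[0,T)$, and suppose that $Y_t(\rho)\le I$ on $[s,T]$. Then:

(i) $Y_t\in\mathcal K$ on $[s,T]$;

(ii) if $0\le\rho\le1$, then $Y_t<I$ on $[s,T]$;

(iii) if $s=0$, then $\rho$ is bounded above by a constant depending only on $H$ and $T$.
\end{lemma}

\begin{proof}
(i) Since $-\dot Y_T=H_{11}(T)>0$, we have $Y_t>0$ just before $T$. Suppose that positivity fails in $[s,T)$, and let $t_0$ be the last time at which it does. Then $Y_{t_0}\in\mathcal K$ and $Y_{t_0}v=0$ for some $v\neq0$. The function $\langle Y_tv,v\rangle$ vanishes at $t_0$ and is positive just after it. But its derivative at $t_0$ is $-\langle R_{11}v,v\rangle<0$, a contradiction.

(ii) Put $\Gamma=\frac12R_{11}X+R_{12}Y$. By (i) and \eqref{R},
\[
\dot X=X\Gamma+\Gamma^\top X+YR_{22}Y\le X\Gamma+\Gamma^\top X .
\]
Let $\dot\Psi=-\Gamma\Psi$ and $\Psi_T=I$. Then $\Psi^\top X\Psi$ is nonincreasing and equals $I$ at $T$. Hence $X>0$ on $[s,T]$.

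(iii) Let $\rho>1$ and fix a unit vector $v$. Put $u=\langle Yv,v\rangle$ and $\sigma=|Yv|$, so that $0\le u\le\sigma\le1$ and $1-\sigma\le|Xv|\le1$. From $R\ge A$ we get
\[
-\dot u\ge\beta(1-\sigma)^2-2\|H_{12}\|_\infty\sigma+(\rho-1)\beta\sigma^2
=\beta(1+\rho\sigma^2)-2(\beta+\|H_{12}\|_\infty)\sigma .
\]
Suppose that $\beta\sqrt\rho\ge2(\beta+\|H_{12}\|_\infty)$. Since $1+\rho\sigma^2\ge2\sqrt\rho\,\sigma$, it follows that $-\dot u\ge\frac\beta2(1+\rho u^2)$. Integration gives $\frac12\beta T\sqrt\rho\le\arctan(\sqrt\rho\,u_0)<\frac\pi2$, which bounds $\rho$.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{thm:multi}
Under Assumption (H3), system \eqref{sys} has an eigenvalue $\rho_1>1$ and no eigenvalue in $[0,\rho_1)$. The multiplicity of $\rho_1$ is at most $n$. Its eigenfunctions are given by \eqref{sol} with $p_0\in\ker(I-Y_0(\rho_1))$.
\end{theorem}

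\begin{proof}
Let $\mu(\rho)$ be the maximum over $t\in[0,T]$ of the largest eigenvalue of the matrix $Y_t(\rho)$. The function $\mu$ is continuous. We have $\mu<1$ on $[0,1]$: otherwise Lemma \ref{lem:ode}(ii) would fail at the last time $s$ at which that eigenvalue equals $1$. By Lemma \ref{lem:ode}(iii), $\mu(\rho)>1$ for large $\rho$. So there is $\rho_1>1$ with $\mu(\rho_1)=1$ and $\mu<1$ on $[0,\rho_1)$.

For $0\le\rho\le\rho_1$, Lemmas \ref{lem:ode}(i), \ref{lem:reg} and \ref{lem:frame} describe all solutions and give
\[
\dim\mathcal E_\rho=\dim\ker(I-Y_0(\rho))\le n .
\]
This dimension is $0$ for $\rho<\rho_1$. For $\rho=\rho_1$ there are $t_0<T$ and $v\ne0$ with $Y_{t_0}v=v$. The function $\langle Y_tv,v\rangle$ attains its maximum at $t_0$, where its derivative is $-\langle R_{22}v,v\rangle<0$. Hence $t_0=0$, and $\rho_1$ is an eigenvalue.
\end{proof}

\begin{remark}\label{rem:multi}
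The multiplicity $n$ is attained by $n$ uncoupled copies of one scalar system.

Negative eigenvalues may exist, so $\rho_1$ need not be the smallest real eigenvalue. Take $n=1$, $H_{11}=1$, $H_{22}=H_{33}=H_{44}=-1$, $H_{23}=H_{32}=\frac12$, and all other entries zero. Then (H3) holds. For $\rho=-15$, equation \eqref{ode} is $-\dot Y=f(Y)$ with $f(u)=(1-u)^2+16u^2(4u-1)$. This function is positive on $[\frac14,1]$, and on $[0,\frac14]$ we have $f(u)\ge(1-u)^2-u>0$. For $T=\int_0^1\dd u/f(u)$ we get $Y_0=1$. By Lemmas \ref{lem:reg} and \ref{lem:frame}, $-15$ is an eigenvalue.
\end{remark}

\section{One-dimensional Case}

In this section $n=1$, and $\bar H_{22}$ is the only nonzero entry of $\bar H$.

\medskip\noindent\textbf{Assumption (H4)} $H$ satisfies \eqref{mono}, and on $[0,T]$,
\[
H_{23}=-H_{33}H_{13},\qquad H_{24}=-H_{44}H_{14},\qquad \bar H_{22}<0 .
\]

We abbreviate
\[
a=H_{21},\quad b=H_{12}+\sum_jH_{1j}^2,\quad c=-H_{22}+\sum_jH_{jj}H_{1j}^2,\quad g=-\bar H_{22},\quad h=H_{11}.
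\]
By \eqref{signs} and (H4), the functions $c,g,h$ are positive. The constant $\rho_b$ of \cite{CHW} is $\rho_b=\max c/\min g>0$.

Under (H4) we have $C_j=H_{1j}\,(1\ \ {-H_{jj}})$, and so $C_j\Phi=H_{1j}N_j$ for every $\Phi$. We may therefore take $S_j=H_{1j}$ and $S_0=0$, and \eqref{frame} becomes the linear ODE
\begin{equation}\label{lin}
\dot X=aX+(\rho g-c)Y,\qquad \dot Y=-hX-bY,\qquad (X_T,Y_T)=(1,0).
\end{equation}
Its solution $\Phi=\binom XY$ never vanishes, so it is a frame for every $\rho\in\R$. We call $\rho$ \emph{regular} if this frame is regular.

\subsection{The existence of eigenvalues}

\begin{lemma}\label{lem:one}
Let Assumption (H4) hold.

(i) A regular $\rho$ is an eigenvalue if and only if $X_0(\rho)=0$. In that case $\mathcal E_\rho$ is spanned by
\begin{equation}\label{eig}
(x,y,z,\theta)=(Xp,\ Yp,\ H_{13}Yp_-,\ H_{14}Yp_-),
\end{equation}
where $\dd p=p_-(H_{13}\dd B+H_{14}\dd\tilde V)$ and $p_0=1$.

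(ii) There is $\rho_*\ge\rho_b$ such that every $\rho>\rho_*$ is regular.

(iii) If $\rho$ is not regular, then $\dim\mathcal E_\rho=\infty$.
\end{lemma}

\begin{proof}
(i) This is Lemma \ref{lem:frame}.

(ii) At a zero of $N_j$ we have $X=H_{jj}Y$, hence $Y\ne0$, and \eqref{lin} gives
\[
\dot N_j=\big[\rho g-c+(a+b)H_{jj}+hH_{jj}^2-\dot H_{jj}\big]Y .
\]
For large $\rho$ the bracket is positive on $[0,T]$. The zeros of $N_j$ are then isolated, so there are finitely many.

(iii) Fix $j$ such that $Z=\{t:N_j(t)=0\}$ has positive measure. For a bounded Borel function $\nu$ that vanishes outside $Z$, let
\[
\dd p=p_-\sum_iH_{1i}\,\dd M^i+\nu\,(\dd M^j-H_{1j}\dd t),\qquad p_0=0,
\]
and put $w=\Phi p$ and $\zeta_i=Y(H_{1i}p_-+\delta_{ij}\nu)$. In \eqref{compact}, the terms containing $p$ agree by \eqref{frame}. The remaining terms on the left and on the right are
\[
\Phi\,\nu\,(\dd M^j-H_{1j}\dd t)\qquad\text{and}\qquad\binom{H_{jj}Y}{Y}\nu\,(\dd M^j-H_{1j}\dd t).
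\]
They agree because $X=H_{jj}Y$ on $Z$. Also $x_0=y_T=0$. This solution is linear in $\nu$, and it vanishes only if $p=0$, that is, only if $\nu=0$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:angle}
Under Assumption (H4), the zeros of $\rho\mapsto X_0(\rho)$ in $(\rho_b,+\infty)$ form a sequence $\lambda_1<\lambda_2<\cdots$, and
\[
L\sqrt{\lambda_m}=\pi m+O(1),\qquad\text{where }L=\int_0^T\sqrt{gh}\,\dd t .
\]
\end{lemma}

\begin{proof}
For $\rho\ge\rho_b$ put $\kappa=\sqrt{\rho g/h}$, and let $\psi_t(\rho)$ be the continuous polar angle of $(X_t,\kappa_tY_t)$ with $\psi_T=0$. Inserting \eqref{lin} into $(X^2+\kappa^2Y^2)\dot\psi=X\frac{\dd}{\dd t}(\kappa Y)-\kappa Y\dot X$ gives
\[
-\dot\psi=F(t,\psi,\rho):=\sqrt{\rho gh}+\Big(a+b-\frac{\dot\kappa}{\kappa}\Big)\sin\psi\cos\psi-\frac c\kappa\sin^2\psi .
\]
Here $\dot\kappa/\kappa$ does not depend on $\rho$, while $c/\kappa$ is positive and decreasing in $\rho$. So the last two terms are bounded uniformly in $\rho\ge\rho_b$, and $\partial_\rho F>0$. Integrating the equation, and differentiating it in $\rho$, we obtain
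\[
\psi_0(\rho)=L\sqrt\rho+O(1),\qquad
\partial_\rho\psi_0=\int_0^T\partial_\rho F\,\exp\Big(\int_0^t\partial_\psi F\,\dd s\Big)\dd t>0 .
\]
Thus $\psi_0$ increases continuously and strictly to $+\infty$. Since $X_0=0$ exactly when $\psi_0\in\frac\pi2+\pi\mathbb Z$, the zeros form an increasing sequence with $\psi_0(\lambda_m)=\psi_0(\lambda_1)+\pi(m-1)$. The estimate follows.
\end{proof}

The second main theorem is now immediate.

\begin{theorem}\label{thm:one}
Under Assumption (H4), the eigenvalues of finite multiplicity in $(\rho_b,+\infty)$ form a sequence $\rho_1<\rho_2<\cdots$ that tends to $+\infty$. Each $\rho_m$ is simple, with eigenfunction \eqref{eig}. The sequence contains every eigenvalue larger than $\rho_*$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:one}(i) and (iii), these eigenvalues are exactly the regular terms of the sequence $\{\lambda_k\}$, and they are simple. By Lemma \ref{lem:one}(ii), they include every eigenvalue above $\rho_*$ and all but finitely many $\lambda_k$.
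\end{proof}

The next assumption of \cite{CHW} excludes eigenvalues up to $\rho_b$.

\medskip\noindent\textbf{Assumption (H5)} $4\|h\|_\infty\|\rho_bg-c\|_\infty\le\|a+b\|_\infty^2<4/T^2$.

\begin{theorem}\label{thm:low}
Under Assumptions (H4) and (H5), there is no eigenvalue in $(-\infty,\rho_b]$. Hence the simple eigenvalues $\rho_m$ of Theorem \ref{thm:one} are all the real eigenvalues of finite multiplicity.
\end{theorem}

\begin{proof}
Let $\rho\le\rho_b$ and $\hat h=\|h\|_\infty$, and choose $\gamma$ with $\frac12\|a+b\|_\infty<\gamma<1/T$. By (H5), $\rho g-c\le\gamma^2/\hat h$. On any interval $(s,T]$ where $X>0$, the quotient $k=Y/X$ satisfies
\[
-\dot k=h+(a+b)k+(\rho g-c)k^2,\qquad k_T=0 .
\]
Since $\dot k<0$ at each zero of $k$, we have $k\ge0$. Therefore $-\dot k\le\hat h(1+\gamma k/\hat h)^2$, which integrates to $(1+\gamma k/\hat h)^{-1}\ge1-\gamma T>0$. So $k$ is bounded, and $X_s=0$ would force $Y_s=0$, which is impossible.

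It follows that $X>0$ and $Y\ge0$ on $[0,T]$. Then $N_j>0$, so $\rho$ is regular. By Lemma \ref{lem:one}(i) it is not an eigenvalue.
\end{proof}

\begin{remark}\label{rem:one}
For constant coefficients, $N_j$ is analytic and $N_j(T)=1$. Every $\rho$ is then regular and every eigenvalue is simple, as in \cite[Theorem 3.2]{P2000}. This can fail for time-dependent coefficients.

Take $T=3\pi/2$, $H_{11}=1$, $H_{22}=H_{44}=\bar H_{22}=-1$, and all off-diagonal entries zero. Let $H_{33}$ be smooth, negative, and equal to $\tan t$ on $Z=[3\pi/4,5\pi/6]$. Then $\rho_b=1$, and (H4) and (H5) hold. For any bounded Borel $\nu$ supported in $Z$, the processes
\[
(x,y,z,\theta)=(p_t\sin t,\ p_t\cos t,\ \nu_t\cos t,\ 0),\qquad p_t=\int_0^t\nu\,\dd B,
\]
solve \eqref{sys} with $\rho=2$. So $2>\rho_b$ is an eigenvalue of infinite multiplicity.

This contradicts the assertion that all eigenvalues in $(\rho_b,+\infty)$ are simple, made in the proof of \cite[Theorem 5.8]{CHW} and in Theorem 1.5 of the arXiv version of \cite{JW}. The cause is the ``weaker condition'' for uniqueness in \cite[Lemma 3.2]{CHW}, which allows $1-KH_{33}$ to vanish on an interval. This degeneracy is a known source of ill-posedness for FBSDEs, see \cite[Example 1]{FI}. Eigenvalues that do not come from a blow-up are also reported in \cite[Section 8]{JW}.
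\end{remark}

\begin{remark}
The differentiability of the coefficients, assumed here and in \cite{CHW}, cannot be weakened to continuity in Theorem \ref{thm:one}. In the example above, whatever $H_{33}$ is, we have $\lambda_m=1+\omega_m^2$ with $\omega_m=(2m-1)/3$, and $X/Y=\omega_m\cot(\omega_m(T-t))$ for $\rho=\lambda_m$. For $m\ge2$ this quotient equals $-1$ at
\[
t_m=T-\omega_m^{-1}\big(\tfrac\pi2+\arctan\omega_m^{-1}\big)\in(0,T),
\]
and $t_m$ increases strictly to $T$. Choose disjoint small intervals around the $t_m$. Modify the constant $-1$ continuously on the $m$-th interval, by at most $1/m$, so that it equals the $m$-th quotient near $t_m$. This gives a continuous $H_{33}<0$ for which no $\lambda_m$ with $m\ge2$ is regular. Parts (i) and (iii) of Lemma \ref{lem:one} use only continuity, so at most one eigenvalue in $(\rho_b,+\infty)$ is simple.
\end{remark}

\subsection{The order of growth for the eigenvalues}

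\begin{theorem}\label{thm:growth}
Under Assumption (H4), the sequence of Theorem \ref{thm:one} satisfies
\[
\rho_m=\pi^2m^2\Big(\int_0^T\sqrt{-H_{11}(t)\bar H_{22}(t)}\,\dd t\Big)^{-2}+O(m),\qquad m\to+\infty .
\]
The same holds for the increasing enumeration of all eigenvalues in $(\rho_b,+\infty)$, whenever such an enumeration exists. In particular, $\rho_m=O(m^2)$.
\end{theorem}

\begin{proof}
In either sequence, the terms larger than $\rho_*$ are exactly the $\lambda_k>\rho_*$, and only finitely many terms precede them. So $\rho_m=\lambda_{m+m_0}$ for a fixed integer $m_0$ and all large $m$. Lemma \ref{lem:angle} gives $L\sqrt{\rho_m}=\pi m+O(1)$, and squaring completes the proof.
\end{proof}

\end{document}
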